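# Approximating the Gaussian volume and noise sensitivity of a convex set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many membership queries are needed to approximate, within a factor $1\pm\epsilon$, the Gaussian *volume* $\gamma(K)$, *surface area* $\Gamma(K)$ and *noise sensitivity* of a convex set $K\subseteq\mathbb R^n$. We assume that a ball inside $K$ is known. In this abstract $\epsilon$ is fixed, and we omit factors polylogarithmic in $n$ and the ball's parameters.

Given a lower bound $p\le\gamma(K)$, we approximate $\gamma(K)$, and sample from the Gaussian restricted to $K$, with $\sqrt n\cdot\mathrm{polylog}(1/p)$ queries. This is sublinear in the dimension even for $p=\exp(-n^{c})$, where $c>0$ is a small constant. We also prove that no algorithm makes only $n^{o(1)}\mathrm{polylog}(1/p)$ queries.

If the ball is centered at the origin, then $n^{1/4}/\Gamma(K)$ queries suffice for any surface area that is at least inverse polynomial. This is optimal up to logarithmic factors, and we prove corresponding bounds for noise sensitivity. If in addition $p\le\gamma(K)\le1/2$, then $n^{3/4}\mathrm{polylog}(1/p)$ queries suffice for both quantities, at every noise rate.

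Our main tools are a random walk that moves inside random low-dimensional sections of $K$, and a division of noise sensitivity into *steep* and *shallow* exits.

## 1 Introduction

The Gaussian noise sensitivity of a set $K\subseteq\mathbb R^n$ is defined by the following experiment. Fix an angle $0<\theta\le\pi/2$, draw $x$ and $g$ independently from the standard Gaussian measure $\gamma$, and let $y=x\cos\theta+g\sin\theta$. Then $NS_\theta[K]$ is the probability that exactly one of $x,y$ lies in $K$. This is the continuous form of Boolean noise sensitivity [BKS], with flip probability $\delta$ corresponding to $\cos\theta=1-2\delta$.

At $\theta=\pi/2$ the noise sensitivity equals $2\gamma(K)(1-\gamma(K))$. As $\theta\to0$ it is asymptotic to $\sqrt{2/\pi}\,\theta\,\Gamma(K)$, where the surface area $\Gamma(K)$ is the integral of the Gaussian density over $\partial K$. These quantities are used in learning theory [KOS] and property testing [KNOW, Nee, CDH+].

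Standard sampling approximates a probability $P$ with $O(1/(P\epsilon^2))$ queries. Rubinfeld and Vasilyan [RV], building on [RRSW], asked how much monotonicity of a Boolean function improves on this. For noise sensitivity they found a saving of up to about $\sqrt n$. For the bias they found almost none: a bias of $n^{-C}$ requires $n^{C-o(1)}$ queries.

We ask the same question for convex sets, which are in many respects the Gaussian analogues of monotone functions [DNS]. The analogy holds for the first result, with $n^{1/4}$ in place of $\sqrt n$. For the second it fails, and the cost stays sublinear in $n$ even when the volume is far below inverse polynomial.

Convex volumes can be approximated in polynomial time [DFK]. Cousins and Vempala [CV] approximate the Gaussian volume of a convex set containing the unit ball with $\tilde O(n^3)$ queries. See [KVZ] for more recent samplers and [BNN] for Euclidean surface area. To our knowledge, every earlier bound for general convex sets that is polylogarithmic in $1/\gamma(K)$ is at least linear in $n$.

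The surface area testers of [KNOW, Nee] have dimension-free cost, but they only certify closeness to some set of small area. The noise sensitivity estimator in [CDH+] assumes access to samples from $K$. Our first theorem produces such samples from queries.

### 1.1 Results

Throughout, $n\ge2$, the set $K\subsetneq\mathbb R^n$ is closed and convex, $B$ is the Euclidean unit ball, and $0<r,\epsilon\le1$. Algorithms use real arithmetic and are charged only for membership queries. To *approximate* a quantity means to find it within a factor $1\pm\epsilon$ with probability at least $2/3$. We write $\gamma|_K$ for $\gamma$ conditioned on $K$.

Our main result concerns the volume.

**Theorem 1.** *Suppose we are given $x_0,r,p$ with $x_0+rB\subseteq K$ and $\gamma(K)\ge p>0$. Let*
$$\ell=\ln\frac{10n(1+|x_0|)}{rp\epsilon}.$$
*Then $\gamma(K)$ can be approximated with $\sqrt n\cdot\mathrm{poly}(\ell)/\epsilon^2$ queries. A point within total variation distance $\epsilon$ of $\gamma|_K$ can be generated with $\sqrt n\cdot\mathrm{poly}(\ell)$ queries.*

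The next theorem is the convex counterpart of the algorithm in [RV].

**Theorem 2.** *Suppose $rB\subseteq K$ for a given $r$. Then $NS_\theta[K]$ can be approximated with*
$$O\left(\frac{\min(1,n^{1/4}\theta)}{NS_\theta[K]\,\epsilon^2}\log^2\frac{10n}{r\theta}\right)$$
*expected queries. Given also $0<\alpha\le\min(1,\Gamma(K))$, the surface area can be approximated with $O\big(\frac{n^{1/4}}{\Gamma(K)\epsilon^2}\log^2\frac{10n}{r\alpha\epsilon}\big)$ expected queries.*

For small sets, the inverse dependence on the answer can be made polylogarithmic.

**Theorem 3.** *Suppose $rB\subseteq K$ and $0<p\le\gamma(K)\le1/2$ for given $r,p$. Let $\ell=\ln(10n/(rp\epsilon))$. Then $\Gamma(K)$, and $NS_\theta[K]$ for any given $\theta$, can be approximated with $n^{3/4}\,\mathrm{poly}(\ell/\epsilon)$ queries.*

Our first lower bound shows that Theorem 2 is optimal for constant $\epsilon$, apart from logarithmic factors.

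**Theorem 4.** *For every constant $C$ there is $c>0$ such that the following holds for all large $n$, with $H=(n/\log n)^{1/4}$ and for convex sets containing $B$.*

*(a) If $\theta n^{-C}\le\alpha\le c\min(1,H\theta)$, then distinguishing $NS_\theta[K]=\alpha$ from $NS_\theta[K]\ge4\alpha$ with probability $2/3$ requires $\Omega(\min(1,H\theta)/\alpha)$ queries.*

*(b) If $n^{-C}\le\alpha\le cH$, then distinguishing $\Gamma(K)=\alpha$ from $\Gamma(K)\ge4\alpha$ with probability $2/3$ requires $\Omega(H/\alpha)$ queries.*

**Remark.** The hard sets have volume at least $1/2$. Taking $\theta=\pi/2$ therefore shows that Theorem 1 has no analogue for $1-\gamma(K)$, and that Theorem 3 needs an upper bound on the volume.

Finally, some power of $n$ is necessary in Theorem 1.

**Theorem 5.** *Fix an integer $k\ge2$ and let $n$ be large. Approximating $\gamma(K)$ with $\epsilon=1/2$, for convex $K\supseteq B$ with $\gamma(K)\ge\exp(-n^{1/k^2})$, requires at least $n^{1/(20k)}$ queries.*

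**Remark.** Suppose an algorithm makes $O(n^a\ell^b)$ queries, with $b\ge1$. Taking $k=\lceil40b\rceil$ gives $a\ge1/(40k)>0$.

### 1.2 Algorithm overview

A natural way to sample from $\gamma|_K$ is to apply noise repeatedly and reject moves that leave $K$. If $K$ is thin in even a few unknown directions, this forces very small steps. Learning one such direction costs about $n$ queries, which we cannot afford.

Instead, we move inside a random section of dimension $q=\Theta(\ell^2)$. There we can afford a general convex body sampler, whose cost is polylogarithmic in the thinness. Let $s=\Theta(1/(\sqrt n\,\ell))$ and
$$X=Z+\sqrt s\,GA.\tag{1}$$
Here $Z\sim N(0,(1-s)I_n)$, the $n\times q$ matrix $G$ has standard Gaussian entries, and $A$ is uniform in the unit ball $B^q$ of $\mathbb R^q$. All are independent.

> **Process $\mathcal P$** (one step from a point $x$ of a convex set $D$)
> 1. Draw $(Z,G,A)$ conditioned on $X=x$. This uses no queries.
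> 2. Draw $A'$ uniformly from the section $\{a\in B^q: Z+\sqrt s\,Ga\in D\}$.
> 3. Move to $Z+\sqrt s\,GA'$.

The choice of $s$ keeps the density of $X$ within a constant factor of the Gaussian density on the relevant region. The choice of $q$ ensures that a random section measures any fixed set of probability $e^{-O(\ell)}$ nearly correctly. As a result, $\mathcal P$ mixes almost as fast as the ideal walk that resamples $X$ given only $Z$, namely in $O(\ell/s)$ steps.

The ideal walk is essentially the proximal sampler [LST]. The use of hypercontractivity to control random sections follows Klartag and Regev [KR]. We pass from sampling to volume through nested sets, as in [DFK, AB].

For noise sensitivity, call $(x,y)$ an *exit* if $x\in K$ and $y\notin K$. An exit is *shallow* if $y$ lies in a slight dilation of $K$, and *steep* otherwise. We find shallow exits by binary search along a ray. After a steep exit, convexity keeps the continued noise trajectory outside $K$ for an angle of about $n^{-1/4}$. So we find steep exits by binary search along that trajectory.

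Searching along a path comes from [RV]. The division into two cases is an algorithmic counterpart of Nazarov's proof [Naz] of Ball's bound $\Gamma(K)=O(n^{1/4})$ [Bal].

### 1.3 Lower bound techniques

Theorem 4 adapts the truncated thin functions of [RV]. We truncate with a ball and use a sparse version of Nazarov's random polytope. Such polytopes also appear in lower bounds for convexity testing [CDN+].

For Theorem 5 we intersect $k$ random convex sets whose boundaries vary on widely separated angular scales. Each set hides the next coarser one, in the spirit of Nemirovski's construction [Nem]. A move large enough to reveal something new at one scale loses all progress at the finer scales. The costs of the $k$ scales therefore multiply.

### 1.4 Can the bounds be improved?

We do not prove that the exponents $1/2$ and $3/4$ in Theorems 1 and 3 are optimal. The exponent in Theorem 5 is much smaller. We have also not optimized the degrees of the polynomials in $\ell$, which are large.

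## 2 Preliminaries

### 2.1 Definitions

Let $\varphi$ be the standard Gaussian density, in the dimension given by the context, and let $\gamma_\sigma=N(0,\sigma^2I_n)$. For $h\ge1$ and $u\ge0$, the one-dimensional tail $\bar\Phi$ satisfies
$$\frac{\varphi(h)}{2h}\le\bar\Phi(h)\le\frac{\varphi(h)}h,\qquad \bar\Phi(h+u)\le\bar\Phi(h)e^{-hu-u^2/2}.\tag{2}$$
In particular, changing $h$ by $O(1/h)$ changes $\bar\Phi(h)$ by at most a constant factor.

For a measurable set $E$, let $E_\lambda=x_0+\lambda(E-x_0)$. A change of variables gives
$$\left|\frac{d\,\gamma_\sigma(E_\lambda)}{d\ln\lambda}\right|=\left|\int_{E_\lambda}\Big(n-\frac{\langle x,x-x_0\rangle}{\sigma^2}\Big)d\gamma_\sigma\right|\le\sqrt{2n}+\frac{|x_0|}\sigma.\tag{3}$$

Suppose $rB\subseteq K$. The *gauge* $\|x\|_K=\inf\{\lambda>0:x\in\lambda K\}$ is convex, positively homogeneous and at most $|x|/r$. One query decides whether $\|x\|_K\le\lambda$.

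Let $\mathcal H$ be Euclidean surface measure on $\partial K$, and write $d\Gamma=\varphi\,d\mathcal H$. Almost every $b\in\partial K$ has a unique outer unit normal $\nu=\nu(b)$. Put $h=h(b)=\langle b,\nu\rangle\ge r$. The gradient of the gauge at $b$ is $\nu/h$. In the coordinates $x=\lambda b$,
$$d\gamma=\lambda^{n-1}\varphi(\lambda b)\,h\,d\lambda\,d\mathcal H(b).\tag{4}$$
The divergence theorem gives
$$\int h\,d\Gamma=\int_K(n-|x|^2)\,d\gamma,\qquad\text{so}\qquad\Gamma(K)\le\sqrt{2n}/r.\tag{5}$$

### 2.2 Known results

We use four standard theorems.

- **Hypercontractivity** [OD]. For standard Gaussian vectors $u,u'$ with correlation $\rho$, we have $\mathbb E\,\Psi(u)\Psi(u')\le\|\Psi\|_{1+|\rho|}^2$.
- **Prékopa's theorem** [BL]. Marginals of log-concave functions are log-concave.
- **The Brascamp–Lieb inequality** [BL]. A Gaussian with covariance $\tau^2I$, conditioned on a convex set, has covariance at most $\tau^2I$.
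- **Convex body sampling** [DFK, LS], with rounding as in [GLS]. Given $a$, $\eta\le 1/2$ and a membership oracle for a convex set $L$ with $a+\eta B^q\subseteq L\subseteq B^q$, one can sample from $L$ within total variation distance $\eta$ of uniform using $\mathrm{poly}(q,\log(1/\eta))$ queries.

The next two lemmas are proved in Appendix A. The first is the conservation of variance under stochastic localization [CE]. Part (b) of the second is due to Ledoux [Led].

**Lemma 2.1.** *Let $X=Z+\tau U$, where $Z\sim N(0,(\sigma^2-\tau^2)I)$ and $U\sim\gamma$ are independent and $0<\tau<\sigma$. Condition on $X\in D$, for a convex set $D$ of positive volume. Then every bounded $f$ satisfies*
$$\mathbb E\,\mathrm{Var}(f(X)\mid Z)\ge(\tau^2/\sigma^2)\,\mathrm{Var}f(X).$$

**Lemma 2.2.** *Suppose $rB\subseteq K$. Then:*

*(a) $NS_\theta[K]=\sqrt{2/\pi}\,\theta\,\Gamma(K)+O(\theta^2n^{3/2}/r)$ for $\theta\le1$.*

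*(b) $NS_\theta[K]\le\theta\,\Gamma(K)$.*

*(c) If $\gamma(K)\le1/2$, then $NS_\theta[K]\ge\theta\gamma(K)/\pi$.*

## 3 An algorithm for volume and sampling

### 3.1 Choosing the parameters

Let $C_0$ be a large constant, and let $C_1$ be large in terms of $C_0$. Set
$$\eta=e^{-C_0\ell},\qquad\Delta=C_1\sqrt n\,\ell,\qquad s=\frac1{8\Delta},\qquad q=\lceil C_1\ell^2\rceil.$$
We call a quantity *negligible* if, for any prescribed constant $C$, these choices can make it at most $e^{-C\ell}$. Since $n$, $1/p$, $1/r$ and $1/\epsilon$ are at most $e^\ell$, multiplying by polynomials in them preserves negligibility.

Let $\mu$ be the law of $X$ in (1). Given $A$, the law of $X$ is $\gamma_\sigma$ with $\sigma^2=1-s+s|A|^2\in[1-s,1]$. Define the shell $\mathcal S=\{x:\big||x|^2-n\big|\le\Delta\}$.

**Observation 3.1.** *The measure $\mu$ and all $\gamma_\sigma$ with $\sigma^2\in[1-s,1]$ have mass at most $\eta$ outside $\mathcal S$. On $\mathcal S$, their densities are within a factor $2$ of one another.*

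**Proof.** The first claim is the standard $\chi^2$ tail bound. For the second, put $t=\sigma^{-2}-1\le2s$. Then
$$\ln\frac{d\gamma_\sigma}{d\gamma}(x)=\frac n2\big(\ln(1+t)-t\big)+\frac t2(n-|x|^2).$$
On $\mathcal S$ this has absolute value at most $ns^2+s\Delta<0.15$. The measure $\mu$ is a mixture of the $\gamma_\sigma$. ∎

In particular, $\mu(K)\ge p/4$.

### 3.2 Main lemmas

For a fixed $z$ and a bounded function $F$, define
$$m(F)=\mathbb E_A\,F(z+\sqrt s\,GA),\qquad M(F)=\mathbb E_G\,m(F).$$
Thus $m(F)$ is the average of $F$ over a random section. It is concentrated even when its mean is tiny.

**Lemma 3.2.** *If $0\le F\le1$, then the standard deviation of $m(F)$ is at most $(M(F)+\eta)/100$.*

**Proof.** Define
$$\Psi(u)=\tfrac12\big(\eta+\mathbb E_A F(z+\sqrt s\,|A|\,u)\big)\in[0,1].$$
Its Gaussian mean is $\bar\Psi=(M(F)+\eta)/2\ge\eta/2$. For a uniform unit vector $\omega\in\mathbb R^q$, we have $(m(F)+\eta)/2=\mathbb E_\omega\Psi(G\omega)$.

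Take an independent copy $\omega'$. Given $\omega$ and $\omega'$, the vectors $G\omega$ and $G\omega'$ are standard Gaussians with correlation $\rho=\langle\omega,\omega'\rangle$. By hypercontractivity,
$$\mathbb E_G\big(\mathbb E_\omega\Psi(G\omega)\big)^2\le\mathbb E_\rho\,\bar\Psi^{2/(1+|\rho|)}\le\bar\Psi^2\,\mathbb E_\rho\,e^{2|\rho|\ln(2/\eta)}.$$
The variable $\sqrt q\,\rho$ is subgaussian with an absolute constant. So for large $C_1$, the last expectation is at most $1+10^{-4}$. ∎

Now fix a convex set $D$ with $\mu(D)\ge p/4$, and let $\pi=\mu|_D$. A subscript $D$ means that the variables in (1) are conditioned on $X\in D$. The transition operator of $\mathcal P$ is
$$Pf(x)=\mathbb E_D\big[\,\mathbb E_D[f(X)\mid Z,G]\ \big|\ X=x\big].$$
It is a positive semidefinite contraction of $L^2(\pi)$. Its Dirichlet form is
$$\mathcal E(f)=\langle f,f-Pf\rangle_\pi=\mathbb E_D\mathrm{Var}_D(f(X)\mid Z,G).$$

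**Lemma 3.3.** *If $0\le f\le1$, then $\mathcal E(f)\ge\frac s8\mathrm{Var}_\pi f-4\eta/p$.*

**Proof.** We first remove the conditioning on $G$. Fix $z$, and put
$$F=\big(f-\mathbb E_D[f(X)\mid Z=z]\big)\mathbf 1_D.$$
Then $|F|\le1$ and $M(F)=0$. Averaging over the unconditioned $Z$ and $G$,
$$\mu(D)\,\mathcal E(f)=\mathbb E_{Z,G}\Big[m(F^2)-\frac{m(F)^2}{m(\mathbf 1_D)}\Big],\qquad\mu(D)\,\mathbb E_D\mathrm{Var}_D(f\mid Z)=\mathbb E_ZM(F^2).$$
The bracket is nonnegative. We read it as $0$ when $m(\mathbf 1_D)=0$.

Suppose $M(F^2)\ge\eta$. Then also $M(\mathbf 1_D)\ge M(|F|)\ge\eta$. Apply Lemma 3.2 and Chebyshev's inequality, at four standard deviations, to $\mathbf 1_D$, $F^2$, $F_+$ and $F_-$. With probability at least $3/4$,
$$m(\mathbf 1_D)\ge0.92M(\mathbf 1_D),\qquad m(F^2)\ge0.92M(F^2),\qquad|m(F)|\le0.12M(|F|).$$
Since $M(|F|)^2\le M(\mathbf 1_D)M(F^2)$, the bracket is then at least $0.9M(F^2)$.

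So for every $z$, the mean of the bracket over $G$ is at least $(M(F^2)-\eta)/2$. Hence
$$\mu(D)\,\mathcal E(f)\ge\tfrac12\mu(D)\,\mathbb E_D\mathrm{Var}_D(f\mid Z)-\eta/2.\tag{6}$$

Conditioning also on $A$ can only decrease the expected variance. Given $A$, Lemma 2.1 applies with $\tau^2=s|A|^2$ and $\sigma\le1$. Therefore
$$\mu(D)\,\mathbb E_D\mathrm{Var}_D(f\mid Z)\ge\mathbb E_A\Big[s|A|^2\min_{c\in[0,1]}\int_D(f-c)^2d\gamma_\sigma\Big].$$
By Observation 3.1, the minimum is at least $(\mu(D)\mathrm{Var}_\pi f-\eta)/2$. Also $\mathbb E|A|^2=q/(q+2)\ge1/2$. So the right side is at least $\frac s4\mu(D)\mathrm{Var}_\pi f-\eta$. Substituting into (6) and dividing by $\mu(D)$ proves the lemma. ∎

**Lemma 3.4.** *There is a procedure $\mathrm{Mix}(D)$ that makes $\sqrt n\,\mathrm{poly}(\ell)$ queries and has the following property. For every $0\le f\le1$, it maps the measure $f\pi$ to a measure at negligible total variation distance from $(\mathbb E_\pi f)\,\pi$.*

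**Proof.** Run $T=\lceil8\ln(1/\eta)/s\rceil=O(\sqrt n\,\ell^2)$ steps of $\mathcal P$. Suppose first that the steps are exact. After $t$ steps the density is $P^tf\in[0,1]$. Since $0\preceq P\preceq I$, Lemma 3.3 gives
$$\mathrm{Var}_\pi(Pf)\le\mathrm{Var}_\pi f-\mathcal E(f)\le(1-s/8)\mathrm{Var}_\pi f+4\eta/p.$$
Iterating, $\mathrm{Var}_\pi(P^Tf)\le\eta+32\eta/(sp)$, which is negligible.

We implement Step 2 with the convex body sampler, using $A$ as its center and $\eta$ as its inner radius. We stop it if it exceeds its query bound. Its promise holds unless $A$ is within $\eta$ of the boundary of the section.

Every convex subset of $B^q$ has surface area at most $q\,\mathrm{vol}(B^q)$. By the coarea formula, the points of a section within $\eta$ of its boundary therefore fill at most a $q\eta$ fraction of $B^q$. In the exact process, the law of $(Z,G,A)$ at each step is dominated by its stationary law. So the promise fails with probability at most $q\eta/\mu(D)$ per step. The total implementation error is at most $T(\eta+4q\eta/p)$, which is negligible. ∎

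### 3.3 The volume estimation algorithm

A *schedule* is a sequence of convex sets $\mathbb R^n=D_0\supseteq D_1\supseteq\dots\supseteq D_j\supseteq K$ with $j=O(\ell)$ and $\mu(D_{i+1})\ge\mu(D_i)/5$.

> **Algorithm Sample** (given a schedule)
> 1. Draw $x\sim\mu$ and set $i=0$.
> 2. While $i<j$: if $x\in D_{i+1}$, increase $i$. Otherwise update $x$ by $\mathrm{Mix}(D_i)$.
> 3. Return $x$.

Suppose $x\sim\mu|_{D_i}$ before a test. If the test succeeds, then $x\sim\mu|_{D_{i+1}}$. If it fails, Lemma 3.4 with $f=\mathbf 1_{D_i\setminus D_{i+1}}$ restores the law $\mu|_{D_i}$, up to negligible additive error.

Each test succeeds with probability at least $1/5$, so stopping after $O(\ell)$ tests adds negligible error. Thus Sample makes $\sqrt n\,\mathrm{poly}(\ell)$ queries, and its output is at negligible distance from $\mu|_{D_j}$.

**Proof of Theorem 1.** We build a schedule from the nested sets $K_\lambda=x_0+\lambda(K-x_0)$, $\lambda\ge1$. Start with $D_1=K_{\lambda_1}$, where $\lambda_1=(|x_0|+2\sqrt n)/r$. This set contains $2\sqrt nB$, so $\mu(D_1)\ge3/4$.

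Suppose $D_j=K_{\lambda_j}$ has been chosen. With $O(\ell)$ calls to Sample we can estimate $R(\lambda)=\mu(K_\lambda)/\mu(D_j)$ within $1/20$, with negligible failure probability. If the estimate of $R(1)$ is at least $1/4$, finish with $D_{j+1}=K$. Otherwise bisect $[1,\lambda_j]$ until an estimate lies in $[1/4,3/4]$, and take that $\lambda$ as $\lambda_{j+1}$.

During the bisection, $R\le0.3$ at the left endpoint and $R\ge0.7$ at the right endpoint. By (3), $R$ is $e^{O(\ell)}$-Lipschitz. So the bisection ends within $O(\ell)$ rounds, with $R(\lambda_{j+1})\in[1/5,4/5]$. Since $\mu(K)\ge p/4$, the schedule reaches $K$ in $O(\ell)$ stages.

To sample from $\gamma|_K$, draw $x$ with Sample and accept it with probability
$$a(x)=\tfrac12\mathbf 1_{\mathcal S}(x)\frac{d\gamma}{d\mu}(x).$$
By Observation 3.1, $a\le1$ and its mean is at least $1/5$. An accepted point is at negligible distance from $\gamma|_K$, and $O(\ell)$ attempts suffice.

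For the volume, note that $\gamma(K\cap\mathcal S)=2\mu(K)\,\mathbb E_{\mu|_K}a$, and that $\mu(K)$ is the product of the ratios in the schedule. We thus need $O(\ell)$ means of $[0,1]$-valued variables, each at least $1/5$. Estimating each within a factor $1\pm c\epsilon/\ell$, for a small constant $c$, takes $\mathrm{poly}(\ell)/\epsilon^2$ samples. ∎

## 4 An improved algorithm for small $\theta$

This section proves Theorem 2. By symmetry, an exit has probability $NS_\theta[K]/2$. If $\theta>n^{-1/4}/8$, standard sampling meets the stated bound. Otherwise put
$$N=\Big\lfloor\frac1{8n^{1/4}\theta}\Big\rfloor,\qquad\kappa=N\theta^2\le\theta/8.$$
In this section an exit is steep if $\|y\|_K>1+7\kappa$, and shallow otherwise.

**Lemma 4.1.** *There is a trial that makes $O(\log(2N))$ queries and succeeds with probability exactly $N\Pr[\text{shallow exit}]$.*

**Proof.** Let $F$ be the distribution function of $|y|$. Draw a uniform unit vector $\omega$ and a uniform $U\in(0,1)$. Set $y_j=F^{-1}((U+j)/N)\,\omega$ for $0\le j<N$. For a uniform index $j$, the point $y_j$ is standard Gaussian.

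The radii $\lambda$ with $1<\|\lambda\omega\|_K\le1+7\kappa$ form an interval. By (3) applied to balls, its $F$-measure is at most $7\kappa\sqrt{2n}<1/N$. So at most one $y_j$ lies in $(1+7\kappa)K\setminus K$, and it must be the first one outside $K$.

Find this point by binary search. If it exists, draw $g\sim\gamma$ and succeed when $y_j\cos\theta+g\sin\theta\in K$. Summing over $j$ gives the stated probability. ∎

For steep exits, draw $x,g\sim\gamma$. For $0\le j\le N$ put
$$X_j=x\cos j\theta+g\sin j\theta,\qquad a_j=\|X_j\|_K.$$
Every pair $(X_j,X_{j+1})$ has the law of $(x,y)$.

**Observation 4.2.** *Suppose $a_{j+1}\ge(1+u)a_j$ with $2\kappa\le u\le\theta$. Then $a_{i+1}\ge(1+u-2\kappa)a_i$ for all $j\le i<N$.*

**Proof.** We have $X_j+X_{j+2}=2\cos\theta\,X_{j+1}$. Convexity and homogeneity of the gauge give
$$a_{j+2}\ge(2-\theta^2)a_{j+1}-a_j\ge\Big(2-\theta^2-\frac1{1+u}\Big)a_{j+1}\ge(1+u-2\theta^2)a_{j+1}.$$
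This step needs only $0\le u\le\theta$, so it can be repeated up to $N$ times. ∎

**Lemma 4.3.** *There is a trial that makes $O(\log^2(10n/(r\theta)))$ expected queries and succeeds with probability exactly $N\Pr[\text{steep exit}]$.*

**Proof.** We use the following test.

> **Test$(j)$**
> 1. If $X_{j+1}\in K$, answer no.
> 2. By bisection, find $\hat a$ with $a_{j+1}\le\hat a\le(1+\kappa)a_{j+1}$.
> 3. Answer yes if and only if $a_j\le\hat a/(1+5\kappa)$.

In Step 2 we have $1<a_{j+1}\le(|x|+|g|)/r$. So a test costs $O(\log(10n/(r\theta)))$ expected queries.

If Test$(j)$ answers yes, then $a_{j+1}>1$ and $a_{j+1}\ge(1+3\kappa)a_j$. By Observation 4.2, all of $X_{j+1},\dots,X_N$ lie outside $K$. Hence there is no exit at a later index.

Suppose $(X_i,X_{i+1})$ is a steep exit. By the previous paragraph, Test$(j)$ answers no for $j<i$. By Observation 4.2 with $u=7\kappa$, it answers yes for $j\ge i$. So there is at most one steep exit, and binary search finds it if it exists.

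The trial verifies the candidate index with two queries and succeeds if it is a steep exit. Summing over the $N$ disjoint possibilities gives the stated probability. ∎

**Proof of Theorem 2.** Choose one of the two trials by a fair coin. The success probability is $N\cdot NS_\theta[K]/4$. Repeat until there are $m=\Theta(1/\epsilon^2)$ successes.

The number $T$ of trials has mean $4m/(N\cdot NS_\theta[K])$ and variance at most $(\mathbb ET)^2/m$. So $4m/(NT)$ is the required approximation. Wald's identity gives the query bound.

For the surface area, take $\theta=c\,\epsilon\alpha r/n^{3/2}$ for a small constant $c$ and apply Lemma 2.2(a). ∎

## 5 Noise sensitivity of sets of small volume

This section proves Theorem 3. We use the notation of Section 3.1 and write $v=\gamma(K)$. We may assume that $\epsilon$ is small, and it suffices to achieve relative error $O(\epsilon)$. Put
$$w=n^{-1/4},\qquad\beta=\frac{\epsilon}{C_2\ell^2},$$
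where $C_2$ is large in terms of $C_1$.

We now start from samples of $\gamma|_K$. The difficulty is that most exits might come from a thin part of $K$ that these samples miss. The next subsection rules this out.

### 5.1 Steep exits accumulate linearly

For independent $x,g\sim\gamma$, define
$$f(t)=\Pr[x\in K,\ x+tg\notin(1+tw)K].$$
This function is nondecreasing, because $\|x+tg\|_K-tw$ is convex in $t$. For $\xi\sim N(0,1)$, let
$$\psi(u)=\mathbb E(\xi-u)_+,\qquad S=\int\psi(wh)\,d\Gamma.$$

**Lemma 5.1.** *For $0<t\le t^*:=\beta\min(w,v/S)$, the ratio $f(t)/t$ equals $(1\pm\epsilon)S$ up to a negligible additive error.*

**Proof.** *Lower bound.* Fix $g$ and define
$$F_g(t)=\gamma\{x\in K:\|x+tg\|_K\le1+tw\},\qquad e(g)=\int(\langle\nu,g\rangle-wh)_+\,d\Gamma.$$
The constraint is jointly convex in $(x,t)$, so $F_g$ is log-concave by Prékopa's theorem. Also $F_g(0)=v$.

For $b\in\partial K$, convexity gives $\|\lambda b+tg\|_K\ge\lambda+t\langle\nu,g\rangle/h$. Together with (4) and Fatou's lemma, this yields
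$$\liminf_{t\to0}\frac{v-F_g(t)}t\ge e(g).$$
By log-concavity, $F_g(t)\le v\exp(-t\,e(g)/v)$. Since $\mathbb E\,e(g)=S$,
$$f(t)=v-\mathbb EF_g(t)\ge tS-t^2\,\mathbb E\,e(g)^2/v.\tag{7}$$

The function $e$ is $\Gamma(K)$-Lipschitz, and its mean is at most $\Gamma(K)\le e^{O(\ell)}$. By Gaussian concentration, values above $O(\ell\,\Gamma(K))$ contribute negligibly to its second moment. So $\mathbb E\,e(g)^2\le O(\ell\,\Gamma(K)S)$, up to a negligible term.

By (5), $\int h\,d\Gamma\le\Delta v+n\eta\le2\Delta v$. Splitting $\partial K$ according to whether $wh\le1$ gives
$$\Gamma(K)\le S/\psi(1)+2w\Delta v.$$
Hence $t\,\Gamma(K)/v=O(\ell\beta)$. The relative loss in (7) is therefore $O(\ell^2\beta)\le\epsilon$.

*Upper bound.* On the event defining $f(t)$, let $\tau\in[0,t]$ be the last time at which $x+\tau g\in(1+\tau w)K$. Then $x=(1+\tau w)b-\tau g$ for some $b\in\partial K$. Outside a null set, $\langle\nu,g\rangle\ge wh$ at this point $b$.

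For fixed $g$, the map $(\tau,b)\mapsto x$ has Jacobian $(1+\tau w)^{n-1}|\langle\nu,g\rangle-wh|$. By the area formula,
$$f(t)\le\int_0^t\!\!\int_{\partial K}(1+\tau w)^{n-1}\,\mathbb E_g\big[\varphi((1+\tau w)b-\tau g)(\langle\nu,g\rangle-wh)_+\big]\,d\mathcal H\,d\tau.$$

Given $x+\tau g=z$, the vector $g$ is Gaussian with mean $\tau z/(1+\tau^2)$ and covariance $I/(1+\tau^2)$. Put $\lambda_\tau=(1+\tau w)/\sqrt{1+\tau^2}$, which lies in $[1,1+tw]$. We obtain
$$f(t)\le\int_0^t\!\!\int_{\partial K}\lambda_\tau^{n-1}\varphi(\lambda_\tau b)\,\psi((w-2t)h)\,d\mathcal H\,d\tau.\tag{8}$$

We compare the inner integral with $S$ in three steps.

1. If $|b|^2<n-2\Delta$, then $|\lambda_\tau b|^2<n-\Delta$. Since $\varphi$ decreases along rays, $\lambda_\tau^{n-1}\varphi(\lambda_\tau b)\le n\int_0^{\lambda_\tau}\lambda^{n-1}\varphi(\lambda b)\,d\lambda$. By (4), these points contribute at most $n\eta/r$.
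2. For every other $b$, we have $\lambda_\tau^{n-1}\varphi(\lambda_\tau b)/\varphi(b)\le\lambda_\tau^{\,n-|b|^2}\le e^{2tw\Delta}\le1+\epsilon/3$.
3. If $wh>4\sqrt{C_0\ell}$, then $\psi((w-2t)h)\le\eta$. Otherwise use $|(\ln\psi)'(u)|=O(1+u)$ for $u\ge0$. It gives $\psi((w-2t)h)\le e^{O(\beta\ell)}\psi(wh)\le(1+\epsilon/3)\psi(wh)$.

So the inner integral in (8) is at most $(1+\epsilon)S$ plus a negligible term. ∎

### 5.2 The noise sensitivity estimation algorithm

**Proof of Theorem 3.** By Lemma 2.2, $\Gamma(K)\ge v/\pi$. The same lemma reduces the surface area, and all angles below $\theta_0=c\,\epsilon rp/n^{3/2}$, to the angle $\theta_0$. So assume $\theta\ge\theta_0=e^{-O(\ell)}$.

Theorem 1 approximates $v$. It also supplies samples from $\gamma|_K$ with negligible error, at $\sqrt n\,\mathrm{poly}(\ell)$ queries each. It therefore suffices to approximate $NS_\theta[K]/v$ from $n^{1/4}\mathrm{poly}(\ell/\epsilon)$ samples, with $O(\ell)$ further queries per sample.

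We use two facts. First, $NS_\theta[K]/v\ge\theta/\pi$. Second, the mean $P$ of a variable with values in $[0,O(1)]$ can be estimated within $\epsilon(P+u)$, with negligible failure probability, from $O(\ell/(\epsilon^2(P+u)))$ samples.

If $\theta\ge\beta w/4$, estimate $\Pr[y\notin K\mid x\in K]$ directly. Otherwise put $t_0=\tan\theta\le\beta w/2$ and $\lambda=(1+t_0w)\cos\theta$, so that $1<\lambda\le1+t_0w$. Then
$$\tfrac12NS_\theta[K]=f(t_0)+\Pr[x\in K,\ y\in\lambda K\setminus K].\tag{9}$$

*The steep term.* Try $t=t_0,2t_0,4t_0,\dots$, estimating $f(t)/v$ within $\beta/20$ each time. Stop when $t\ge\beta w/2$ or the estimate is at least $\beta/10$.

If we stop at $t>t_0$, then $t\le t^*$. Indeed, in this case $t<\beta w$ and $f(t/2)\le3\beta v/20$. If $t>t^*$, then $t^*=\beta v/S$ and $S>v$. Lemma 5.1 would then give $f(t/2)\ge f(t^*/2)\ge\beta v/4$, a contradiction.

So in every case $f(t_0)=(1\pm O(\epsilon))(t_0/t)f(t)$, up to negligible error. The stopping rule ensures $f(t)/v+t=\Omega(\beta w)$. Hence we can afford to estimate $f(t)/v$ within $\epsilon(f(t)/v+t)$. This determines $f(t_0)/v$ within $O(\epsilon NS_\theta[K]/v)$.

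*The shallow term.* Let $N=\lfloor1/(2\Delta t_0w)\rfloor\ge1$.

> **Algorithm Shallow**
> 1. Draw $u\sim\gamma|_K$. If $|u|^2<n-2\Delta$, return $0$.
> 2. By binary search, find the least $j\in\{1,\dots,N\}$ with $y=\lambda^ju\notin K$. If there is none, return $0$.
> 3. Draw $g\sim\gamma$. If $y\cos\theta+g\sin\theta\in K$, return $\lambda^{jn}\varphi(y)/\varphi(u)$. Otherwise return $0$.

The output is at most $\lambda^{j(n-|u|^2)}\le e$. For each $j$, change variables from $u$ to $y$. This shows that index $j$ contributes $1/v$ times the last term of (9) to the mean, except for the points discarded in Step 1. Those points satisfy $|y|^2<n-\Delta$, so they have measure at most $\eta$.

Since $Nt_0=\Omega(w/\ell)$, we can afford to estimate the mean output $P$ within $\epsilon(P+Nt_0)$. Dividing by $N$ gives the shallow term, divided by $v$, within $O(\epsilon NS_\theta[K]/v)$. ∎

## 6 Lower bounding the query complexity

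### 6.1 Proof of Theorem 4

We begin with part (a). For a large absolute constant $C'$, put
$$u=10+\sqrt{18\ln(1+\theta/\alpha)},\qquad R^2=n+u\sqrt n,\qquad h^2=\frac{\sqrt n}u,\qquad\tau=\frac{C'\alpha}{\min(1,h\theta)}.$$
Then $h=\Omega(H)$, and $\tau\le1/4$ if $c$ is small.

*The ball has low sensitivity.* The density of $|x|$ is at most $1$ and has its mode at $\sqrt{n-1}$. Its logarithm has second derivative at most $-1$. Since $R-\sqrt n\ge u/3$,
$$\Gamma(RB)\le e^{-u^2/18}\le\alpha/\theta.$$
By Lemma 2.2(b), $NS_\theta[RB]\le\alpha$.

*Removing a thin set raises the sensitivity.* Let $\zeta$ be the fraction of the sphere of radius $R$ on which $x_1>h$. For large $n$ we have $\Pr[|x|\ge\sqrt n]\ge1/3$, so
$$\zeta\le3\bar\Phi(h\sqrt n/R)\le3\bar\Phi(h-1/(2h))=O(\bar\Phi(h)).$$
Thus $\zeta$ is superpolynomially small, and $m=\lfloor\tau/\zeta\rfloor\ge\tau/(2\zeta)$. Take independent uniform unit vectors $a_1,\dots,a_m$. For $h\le t\le R$, define
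$$K(t)=\{x\in RB:\langle a_i,x\rangle\le t\text{ for all }i\}.$$

Fix $i$ and let $d=\min(\theta,1/h)$. By (2), the event $h<\langle a_i,y\rangle\le h+d$ has probability $\Omega(\bar\Phi(h)\min(1,h\theta))$. Write
$$\langle a_i,x\rangle=\langle a_i,y\rangle\cos\theta+\xi\sin\theta,$$
where $\xi$ is an independent standard Gaussian. With constant probability $\xi\in[-3,-2]$, and then $-3\le\langle a_i,x\rangle\le h$.

Given these events, Chebyshev's inequality for the components orthogonal to $a_i$ puts both $x$ and $y$ in $RB$ with probability at least $0.9$. No other constraint of $K(h)$ cuts off $x$ or $y$ with probability at least $1-2m\zeta\ge1/2$.

The resulting exit events are disjoint for different $i$. So the expected value of $NS_\theta[K(h)]$ is $\Omega(\tau\min(1,h\theta))$, which is at least $4\alpha$ for large $C'$. Fix vectors with $NS_\theta[K(h)]\ge4\alpha$. By continuity, some $t$ has $NS_\theta[K(t)]=\alpha$.

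*The two sets are hard to distinguish.* Apply one uniformly random rotation to both sets. Fix the algorithm's coins, and consider the $Q$ queries it makes on $RB$. Each lies in $RB\setminus K(h)$ with probability at most $m\zeta\le\tau$. So with probability at least $1-Q\tau$, the runs on $K(h)$ and $K(t)$ coincide. Being correct on each with probability $2/3$ requires $Q\ge1/(3\tau)$. This proves (a).

For (b), use the same construction with $\theta=1/n$ and with $\alpha\theta$ in place of $\alpha$. Then $\Gamma(RB)\le\alpha$, while $\Gamma(K(h))\ge4\alpha$ by Lemma 2.2(b). By Lemma 2.2(a), $\Gamma(K(t))$ is a uniform limit of continuous functions of $t$. So it takes the value $\alpha$, and the same argument applies. ∎

### 6.2 Proof of Theorem 5

#### 6.2.1 The construction

Put
$$Q=\lfloor n^{1/(20k)}\rfloor,\qquad\Lambda=Q^{2/k},\qquad R^2=n-\Lambda^2\sqrt n.$$
The *depth* of a point is the concave function $t(x)=(R^2-|x|^2)/\sqrt n$. For each *level* $1\le j\le k$, put
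$$h_j=Q^{5j},\qquad d_j=\frac{\ln n}{h_j},\qquad\tau_j=(\ln n)^{-2(k-j)}.$$
Note that $\Lambda\le Q$ and $h_j^2\le\sqrt n$.

Let $\Pi_1,\dots,\Pi_k$ be independent Poisson processes in $\mathbb R^n$, where $\Pi_j$ has intensity $\Lambda\gamma/\bar\Phi(h_j)$. At level $j$, *mass* refers to this intensity. A point $x\in RB$ *passes level $j$* if
$$\frac{\langle a,x\rangle}R\le h_j+\frac{t(x)}{\tau_jh_j}\qquad\text{for all }a\in\Pi_j.$$
Let $K_0$ consist of the points of $RB$ that pass every level, and let $K_1=\{x\in K_0:t(x)\ge\tau_1\}$. Both sets are convex.

For nonzero $x\in RB$ with direction $\omega=x/|x|$, the vectors that violate level $j$ form a halfspace
$$V_j(x)=\{a:\langle a,\omega\rangle>b_j(x)\},\qquad b_j(x)=\frac R{|x|}\Big(h_j+\frac{t(x)}{\tau_jh_j}\Big)\ge h_j.$$

**Observation 6.1.**

*(a) The mass of $V_j(x)$ is at most $\Lambda e^{-t(x)/\tau_j}$.*

*(b) If $t(x)\le\tau_j$, this mass is $\Omega(\Lambda)$.*

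*(c) If the directions of $x$ and $x'$ are more than $d_j$ apart, then $V_j(x)\cap V_j(x')$ has mass at most $\Lambda e^{-(\ln n)^2/8}$.*

**Proof.** All three parts use (2), and (a) is immediate. In (b), $R/|x|\le1+2/\sqrt n$, so $b_j(x)\le h_j+4/h_j$. In (c), a vector in the intersection has $\langle a,\omega+\omega'\rangle>2h_j$, while $|\omega+\omega'|^2\le4-d_j^2$. So its component along $\omega+\omega'$ exceeds $h_j(1+d_j^2/8)$. ∎

#### 6.2.2 The volumes differ

**Lemma 6.2.** *With probability $1-o(1)$, both sets contain $B$, both have volume at least $\exp(-n^{1/k^2})$, and $\gamma(K_0)\ge4\gamma(K_1)$.*

**Proof.** Each process has total mass $e^{O(\sqrt n)}$. So with probability $1-o(1)$, all its points have norm at most $2\sqrt n$. In that case $B\subseteq K_1$.

Let $B_0=RB$ and $B_1=\{x:t(x)\ge\tau_1\}$. Put $Y_i=\gamma(K_i)/\gamma(B_i)$. Observation 6.1(a) gives $\mathbb EY_i\ge e^{-k\Lambda}$.

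Two independent uniform directions are within distance $1$ with probability at most $e^{-n/8}$. By Observation 6.1(c),
$$\mathbb EY_i^2\le(1+o(1))(\mathbb EY_i)^2+e^{-n/8}.$$
By Chebyshev's inequality, $e^{-k\Lambda}/2\le Y_i\le1$ with probability $1-o(1)$.

The logarithm of the $\chi^2_n$ density has derivative $(n-2-z)/(2z)$ at $z$. For $z\le R^2$ this is at least $\Lambda^2/(3\sqrt n)$. Hence
$$\gamma(B_1)\le e^{-\Lambda^2\tau_1/3}\gamma(B_0).$$
Since $\Lambda^2\tau_1/(k\Lambda)\to\infty$, we get $\gamma(K_0)\ge4\gamma(K_1)$.

On $[n-(\Lambda^2+2)\sqrt n,\,n]$, the same derivative is $O(\Lambda^2/\sqrt n)$. The interval $[n-\sqrt n,n]$ has constant probability. Shifting it down by $(\Lambda^2+1)\sqrt n$ shows that $\gamma(B_1)\ge e^{-O(\Lambda^4)}$. Finally, $\Lambda^4\le n^{2/(5k^2)}$. ∎

#### 6.2.3 The sets are hard to distinguish

**Lemma 6.3.** *A deterministic algorithm making at most $Q$ queries receives the same answers from $K_0$ and $K_1$ with probability $1-o(1)$.*

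**Proof.** Run the algorithm on $K_0$, ignoring queries at the origin or outside $RB$. Call a query *$j$-good* if it has depth at most $\tau_j$ and passes levels $k,\dots,j$. Every query counts as $(k+1)$-good. Only a $1$-good query can distinguish the two sets.

For $j\le k$, let $N_j$ be the largest number of $j$-good queries whose directions are pairwise more than $d_j$ apart. Put $N_{k+1}=Q$. We will show that $N_1=0$.

*Exposing the processes.* To answer a query $x$ with direction $\omega$, examine the levels $k,k-1,\dots$ until one fails. At level $j$, proceed as follows.

- If $x$ is not $(j+1)$-good, expose $\Pi_j$ on $V_j(x)$. Here $t(x)>\tau_{j+1}$, so the exposed mass is at most $\Lambda e^{-(\ln n)^2}$.
- Otherwise *sweep*: expose the halfspace $\{a:\langle a,\omega\rangle\ge b\}$ as $b$ decreases from infinity. Stop on meeting a point of $\Pi_j$, whether known or new, or at $b=h_j$.

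A sweep stops at $H_j(\omega)=\max(h_j,\max_{a\in\Pi_j}\langle a,\omega\rangle)$. This value decides whether $x$ passes level $j$.

Conditioned on the history, $\Pi_j$ is still Poisson on the unexposed region. So the mass newly exposed by a sweep is dominated by an exponential variable of mean $1$. With probability $1-o(1)$, no sweep exposes new mass more than $(\ln n)^2$.

*Nearby sweeps expose almost nothing new.* Fix $j<k$ and let $\delta_j=1/(Q^3h_j)$. For directions with $|\omega-\omega'|\le d_{j+1}$, define
$$E(\omega,\omega')=\{a:\langle a,\omega\rangle\ge h_j,\ \langle a,\omega-\omega'\rangle>\delta_j\}.$$
Write $\omega-\omega'=c\,\omega+z$ with $z\perp\omega$. Then $0\le c\le d_{j+1}^2/2$ and $|z|\le d_{j+1}$. A vector in $E(\omega,\omega')$ therefore satisfies
$$\langle a,z\rangle>\delta_j/2\qquad\text{or}\qquad\langle a,\omega\rangle>\delta_j/d_{j+1}^2\ge h_j+Q.$$
Since $\delta_j/d_{j+1}\ge Q$, the mass of $E(\omega,\omega')$ is at most $2\Lambda e^{-Q^2/8}$.

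The algorithm's decision tree contains at most $2^Q$ query points. By a union bound over their pairs, with probability $1-o(1)$ none of the corresponding sets $E(\omega,\omega')$ contains a point of $\Pi_j$. Then $|H_j(\omega)-H_j(\omega')|\le\delta_j$ for all these nearby pairs.

Suppose $\omega$ is swept after a direction $\omega'$ within distance $d_{j+1}$. The newly exposed region then lies in
$$E(\omega,\omega')\ \cup\ \{a:H_j(\omega)\le\langle a,\omega\rangle\le H_j(\omega)+2\delta_j\}.$$
By (2), its mass is at most $2\Lambda e^{-Q^2/8}+4\delta_jh_j\Lambda=O(Q^{-2})$.

*Counting.* For $j<k$, the remaining sweeps at level $j$ have directions pairwise more than $d_{j+1}$ apart. So there are at most $N_{j+1}$ of them. At level $k$ there are at most $N_{k+1}$ sweeps in total. Hence the mass exposed at any level $j$ is at most
$$N_{j+1}(\ln n)^2+o(1).$$

On the other hand, each $j$-good query $x$ leaves all of $V_j(x)$ exposed. By Observation 6.1(b) and (c), the exposed mass is at least $\Omega(\Lambda N_j)-o(1)$.

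Thus $N_j\ge1$ implies $N_{j+1}\ge N_j\Lambda/(\ln n)^3$ for large $n$. If $N_1\ge1$, then
$$Q=N_{k+1}\ge\frac{\Lambda^k}{(\ln n)^{3k}}=\frac{Q^2}{(\ln n)^{3k}},$$
which is false for large $n$. ∎

To finish, take a randomized algorithm making at most $Q$ queries, and run it on $K_0$ and $K_1$ with the same coins. By Lemma 6.3, its outputs agree with probability $1-o(1)$. By Lemma 6.2, with probability $1-o(1)$ both sets satisfy the promise and no single output is correct for both. A valid algorithm would be correct on both with probability at least $1/3-o(1)$. This contradiction proves Theorem 5. ∎

## Appendix A

### A.1 Proof of Lemma 2.1

Let $X\sim\gamma_\sigma|_D$, and let $Y_t=tX+W_t$ for an independent Brownian motion $W$. Given the observations up to time $t$, the law of $X$ depends only on $Y_t$. It is a Gaussian with covariance $(\sigma^{-2}+t)^{-1}I$, conditioned on $D$.

Put $V(t)=\mathbb E\,\mathrm{Var}(f(X)\mid Y_t)$. The martingale $\mathbb E[f(X)\mid Y_t]$ has quadratic variation rate $|\mathrm{Cov}(f(X),X\mid Y_t)|^2$; see [CE]. Cauchy–Schwarz and the Brascamp–Lieb inequality give
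$$V'(t)=-\mathbb E\,|\mathrm{Cov}(f(X),X\mid Y_t)|^2\ge-\frac{V(t)}{\sigma^{-2}+t}.$$
Hence $V(t)\ge V(0)/(1+\sigma^2t)$. At $t=\tau^{-2}-\sigma^{-2}$, the pair $(X,\tau^2Y_t)$ has the law of $(X,Z)$. ∎

### A.2 Proof of Lemma 2.2

(a) Put $t=\tan\theta$. By (3), replacing $y$ with $y/\cos\theta=x+tg$ changes the probability of disagreement by $O(\sqrt n\,\theta^2)$.

Fix $g$ and let $d=t|g|$. Consider a line parallel to $g$ that meets $K$ in an interval $[a,b]$, possibly unbounded. Conditioned on $x$ lying on this line, the probability of disagreement is $d(\varphi(a)+\varphi(b))$ up to an error. The error is $O(d^2)$ if $b-a\ge d$, and $O(d)$ otherwise.

For $\tau\le1$ we have $(1-\tau)K+\tau rB\subseteq K$. So a line that meets $(1-\tau)K$ has $b-a\ge2\tau r$. Applying (3) to the projection of $K$ along $g$, the lines with $b-a<d$ have probability $O(d\sqrt n/r)$. The total error is therefore $O(d^2\sqrt n/r)$, with expectation $O(\theta^2n^{3/2}/r)$.

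Integrated over all lines, the main term is $t\int|\langle\nu,g\rangle|\,d\Gamma$. Its expectation is $\sqrt{2/\pi}\,t\,\Gamma(K)$. By (5), replacing $t$ with $\theta$ stays within the error bound.

(b) Dividing the arc from $x$ to $y$ into $m$ equal parts gives $NS_\theta\le m\,NS_{\theta/m}$. Let $m\to\infty$ and use (a).

(c) The Hermite expansion shows that $NS_\theta$ is nondecreasing on $[0,\pi/2]$. With $m=\lceil\pi/(2\theta)\rceil\le\pi/\theta$, we get
$$\gamma(K)\le NS_{\pi/2}\le m\,NS_{\pi/(2m)}\le m\,NS_\theta.\qquad∎$$
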